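# Bellman Calibration Against Arbitrary Auditors: Optimal Round Complexity in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function can be made to pass any audit of its residuals. One adds each reported violation to the predictor, and after $O(\varepsilon^{-2})$ rounds the auditor has nothing left to report. For value functions this argument fails, because every correction moves the Bellman target. Existing guarantees for Bellman calibration avoid the difficulty by fixing a single score in advance. We show that this restriction is unnecessary and determine the cost of removing it. One update rule, *Cascaded Bellman Calibration*, passes every auditor, for both policy evaluation and optimal control. Its number of rounds does not depend on the state space, and it requires no completeness, realizability, or coverage. For control with effective horizon $H$, at most $\mathsf A$ actions, and stationary data from uniformly random actions, we prove that the optimal number of rounds is

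$$\exp\Big\{\Theta\Big(H\,\log\tfrac1\varepsilon\,\log\min\{\mathsf A,\tfrac1\varepsilon\}\Big)\Big\}$$

when $\varepsilon$ is polynomially small in $H$. Dropping all assumptions on the data at most replaces $\mathsf A$ by $\mathsf AH\log(1/\varepsilon)$. In particular, the unrestricted complexity is $\exp\{\Theta(H\log^2(1/\varepsilon))\}$, which is superpolynomial even at discount factor $1/2$. The lower bound holds for all randomized procedures with unlimited computation.

## 1 Introduction

A learned value function is commonly checked by looking for structure in its temporal-difference errors. An analyst may bin these errors by predicted value, inspect a subgroup, or fit a neural network to them. When a pattern appears, the predictor is corrected and checked again. Whether this process can be made to end is a basic question about post-hoc correction.

In supervised learning it always can. A function correlated with the residual is a descent direction for squared loss, so only $O(\varepsilon^{-2})$ such functions can be found in succession. This argument places no restriction on how they are found, and it underlies multicalibration and outcome indistinguishability (Trevisan et al., 2009; Hébert-Johnson et al., 2018; Dwork et al., 2021).

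Van der Laan & Kallus (2025a) introduced Bellman calibration and observed that recalibrating a value predictor is a fixed-point problem. They make their iteration converge by freezing a partition of the initial score, which yields a finite aggregated Markov decision process (MDP). Their calibration–refinement bound shows the price: information missing from that score cannot be recovered. To use new information, the calibrator must be allowed to change from round to round.

We allow it to change arbitrarily. A correction then helps only on average under the data distribution. It may be harmful at individual states, including states that are absent from that distribution but determine the Bellman targets. Nevertheless, a single update rule succeeds against every auditor. In control, its cost is governed by the horizon and the number of actions, and distribution shift adds little to the exponent.

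**Contributions.** We prove three results.

1. **A universal calibration procedure.** Cascaded Bellman Calibration passes any auditor. The underlying inequality holds separately for every transition $(s,a,r,s')$, so it needs no assumption on the MDP or the data.
2. **Finite-sample and online guarantees.** We obtain Bellman multicalibration for any finite class of tests, from either independent or adversarial transitions.
3. **A matching lower bound for control.** No procedure improves the exponent by more than a constant factor when the data are stationary under uniformly random actions.

### 1.1 Related work

**Bellman calibration.** The closest work is van der Laan & Kallus (2025a), who give finite-sample guarantees for one-dimensional calibrators in policy evaluation and a population analysis of fixed bins in control. Morimura (2026) calibrates along a learned error score, which is also fitted once and then frozen. Our protocol is the Bellman analogue of the adaptive audits of Dwork et al. (2021). We know of no earlier bound for it that is independent of the number of states.

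**Stability under function approximation.** Fitted value iteration is stable for averagers (Gordon, 1995), under small inherent Bellman error (Munos & Szepesvári, 2008), and under occupancy weighting (van der Laan & Kallus, 2025b). Parr et al. (2007) show that adding a feature helps when it lies within angle $\arccos\gamma$ of the Bellman residual. Xie & Jiang (2021) dispense with completeness but require realizability and strong coverage. In numerical analysis, Feischl (2022) and Feischl & Niederkofler (2026) control how often Galerkin solutions move under refinement, assuming uniform stability in a Hilbert norm. None of these conditions is imposed here.

**Borrowed ideas.** Splitting a value function across horizons follows Romoff et al. (2019) and De Asis et al. (2020). Learners running at geometrically spaced speeds appear in the swap-regret reductions of Dagan et al. (2024) and Peng & Rubinstein (2024). Measuring a moving comparator by its path length follows Zinkevich (2003). Our buffers are the stop operators of hysteresis theory (Brokate & Sprekels, 1996). The lower bound uses a counter, as in lower bounds for policy iteration (Fearnley, 2010). It also uses hypercontractivity (Bonami, 1970) and hidden state labels (Foster et al., 2022; Jia et al., 2024).

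## 2 Auditing Value Functions

### 2.1 Setup and Notation

Let $\mathcal S$ be a state space, $\mathcal A$ a finite action space, and $\mathcal X=\mathcal S\times\mathcal A$. Fix $\gamma\in[0,1)$ and put $H=1/(1-\gamma)$. A transition is a tuple $o=(x,r,s')$ with $x\in\mathcal X$ and $|r|\le1$. Offline transitions $O=(X,R,S')$, with $X=(S,A)$, have an arbitrary distribution.

A predictor is a function $Q:\mathcal X\to[-H,H]$. Its temporal-difference error is

$$\delta_Q(o)=r+\gamma(\mathcal VQ)(s')-Q(x).$$

For evaluation of a policy $\pi$, set $(\mathcal VQ)(s)=\sum_a\pi(a\mid s)Q(s,a)$ and $A_\star=1$. For control, set $(\mathcal VQ)(s)=\max_aQ(s,a)$ and $A_\star=|\mathcal A|$. In both cases $\mathcal V$ is monotone and sublinear, and $|\mathcal Vf-\mathcal Vg|\le\mathcal V|f-g|$.

We start from a predictor $\hat Q$ and a bound $\Delta\ge\sup_o|\delta_{\hat Q}(o)|$. One may always take $\Delta=2H$, and $\Delta=1$ when $\hat Q=0$. We write $\mathrm{clip}_t$ for truncation to $[-t,t]$ and $[n]=\{1,\dots,n\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. All functions are measurable.

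### 2.2 Definition of a Bellman Audit

In round $k$, a procedure submits a predictor $Q_k$ and an *auditor* replies with a test $h_k:\mathcal X\to[-1,1]$. The predictor is *rejected* if

$$E[h_k(X)\,\delta_{Q_k}(O)]>\varepsilon,$$

where $O$ is a fresh transition. Otherwise it *passes*. The reply may depend on $Q_k$ and on the entire history in any way.

Three examples show the scope of the definition.

- If the test is the sign of $E[\delta_Q(O)\mid Q(X)]$, passing means that the $\ell^1$ Bellman calibration error is at most $\varepsilon$.
- If the test is the most violated function $c(x,Q(x))$ from a class $\mathcal C$, passing means *Bellman multicalibration* with respect to $\mathcal C$.
- If the test is the clipped output of a learning algorithm trained on temporal-difference errors, passing means that this output has correlation at most $\varepsilon$ with those errors.

## 3 Post-hoc Calibration Against an Auditor

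### 3.1 Cascaded Bellman Calibration

Algorithm 1 pours each test into a chain of buffers with capacities $1,2,4,\dots$. A buffer keeps what it can hold and passes its overflow to the next. The correction to $\hat Q$ is a weighted sum of $L+1$ *bands*, each of which reads the level of one buffer. The weights are

$$w_l=9\Delta\beta^l,\qquad \beta=1-\frac1{9H}.$$

**Algorithm 1: Cascaded Bellman Calibration.** All operations are pointwise in $x$.

1. **Input:** $\hat Q$, $\Delta$, a depth $L$, and a power of two $K\ge2$. Set $N=K^{2L}$.
2. Initialize the buffers $z_i$, their movements $m_i$, and the bands $d_l$ at zero.
3. **For** $k=1,\dots,N$:
   - Set $\tilde Q_k=\hat Q+\sum_{l=0}^Lw_ld_l$. Submit $Q_k=\mathrm{clip}_H(\tilde Q_k)$ and receive $h_k$.
   - Set $f_0=h_k$ where $|\tilde Q_k|\le H$, and $f_0=-\mathrm{sign}(\tilde Q_k)$ elsewhere.
   - For $i=0,\dots,\log_2N$, set
   $$z_i^+=\mathrm{clip}_{2^i}(z_i+f_i),\quad f_{i+1}=z_i+f_i-z_i^+,\quad m_i\leftarrow m_i+2^{-i}|z_i^+-z_i|,\quad z_i\leftarrow z_i^+.$$
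   - For $l=0,\dots,L$, set $d_l=2^{-i_l}z_{i_l}$.

The indices $i_l$ follow one of two rules:

$$\text{fixed: } i_l=(L-l)\log_2K,\qquad\qquad\text{adaptive: } i_l=\min\{i:m_i\le K^{l+1}\}.$$

The adaptive index exists because the last buffer has $m_i\le1$. The algorithm sees the data only through the auditor. To evaluate $Q_k$ at a new point, one replays the stored tests at that point.

The design comes from viewing each $x$ as an online learner. Its target is a reward plus $\gamma$ times the output of other copies of the same learner, whose inputs are arbitrary. Band $l$ competes with the part of the target contributed by band $l-1$. Discounting gives it a slightly larger amplitude than that part, and its buffer makes it more mobile. It still loses something whenever it changes direction. The proof shows that the spare amplitude of the faster bands pays for these losses.

### 3.2 Number of Rounds

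The following condition is used only in part (iii) of the theorem.

**C1 One-step coverage.** $E[(\mathcal V|f|)(S')]\le C\,E|f(X)|$ for all bounded $f$.

If actions are uniformly random and $S'$ has the same law as $S$, then C1 holds with $C=|\mathcal A|$.

**Theorem 1 (Every audit can be passed).** *Let $0<\varepsilon\le\Delta$ and $L=\lceil9H\log(400\Delta/\varepsilon)\rceil$. For any run of Algorithm 1 against any auditor, put*

$$\bar\delta(o)=\frac1N\sum_{k=1}^Nh_k(x)\,\delta_{Q_k}(o).$$

*(i) With the adaptive rule and $K\ge81A_\star(1+2L\log_2K)$, we have $\bar\delta(o)\le\varepsilon$ for every transition $o$.*

*(ii) With the fixed rule and $K\ge648H\Delta/\varepsilon$, we have $\bar\delta(o)\le\varepsilon$ for every transition $o$.*

*(iii) With the fixed rule, C1, and $K\ge C$, we have $E\bar\delta(O)\le\varepsilon$.*

*In each case at least one of $Q_1,\dots,Q_N$ passes. The best of the three choices gives*

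$$\log N\lesssim L\,\log\big(2\min\{A_\star L,\ H\Delta/\varepsilon,\ C\}\big).$$

For fixed $\gamma$ and $|\mathcal A|$, the number of rounds is polynomial in $1/\varepsilon$ under C1. With no assumption at all, it is $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$. Part (ii) gives a quasi-polynomial bound for any number of actions.

Parts (i) and (ii) can be integrated against any distribution of transitions. They therefore cover empirical distributions, partially observed systems, and importance-weighted data. Taking a single action gives the corresponding result for state-value predictors.

### 3.3 Bellman Multicalibration

Let $\mathcal C=-\mathcal C$ be a finite class of functions $c:\mathcal X\times[-H,H]\to[-1,1]$. Choose the parameters as in Theorem 1(i) or (ii), and let $\eta\in(0,1/2)$.

**Corollary 2 (Offline and online multicalibration).**

*(a) Using $N$ empirical maximizations over $\mathcal C$, each on a fresh batch of $n$ i.i.d. transitions, one obtains a single predictor $Q$ such that, with probability at least $1-\eta$,*

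$$\max_{c\in\mathcal C}\big|E[c(X,Q(X))\,\delta_Q(O)]\big|\le\varepsilon+4H\sqrt{\frac{2\log(2N|\mathcal C|/\eta)}{n}}.$$

*(b) There is a randomized forecaster, running Algorithm 1 once per period, with the following property. Suppose each transition $O_t$ is chosen by an adversary who sees the past but not the current random draw $Q^t$. Then, with probability at least $1-\eta$,*

$$\max_{c\in\mathcal C}\Big|\frac1T\sum_{t=1}^Tc(X_t,Q^t(X_t))\,\delta_{Q^t}(O_t)\Big|\le\varepsilon+O\Big(H\sqrt{\frac{\log(|\mathcal C|/\eta)}T}\Big).$$

The tests may use any feature of the state, so the output is not confined to transformations of $\hat Q$. Part (b) is a Bellman counterpart of the theorem of Foster & Vohra (1998). There the large quantity $N$ affects only computation, and the number of observed transitions is polynomial.

## 4 Optimality for Control

### 4.1 Long Chains of Refinements

Consider nested partitions in which each partition exposes an $\varepsilon$-miscalibration of *every* predictor based on the preceding one. In supervised learning, orthogonality of martingale increments limits such a chain to length $O(\varepsilon^{-2})$. Theorem 1 bounds its length for Bellman equations, because $Q_k$ is a pointwise function of earlier tests when $\hat Q=0$. The next result shows that this bound has the right exponent up to a constant factor.

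Call data *uniform and stationary* if $A$ is uniform given $S$ and $S'$ has the law of $S$. For a partition $\mathcal P$, let $\mathcal P(s)$ be the cell containing $s$.

**Theorem 3 (Long chains).** *There are absolute constants $c_0,c_1>0$ with the following property. Let $\gamma\in[1/2,1)$, $\mathsf A\ge2$, and $0<\varepsilon\le H^{-c_0}$. There exist a finite MDP with at most $\mathsf A$ actions, uniform and stationary data, and successively finer state partitions $\mathcal P_0,\dots,\mathcal P_N$, where*

$$\log N\ge c_1H\log(1/\varepsilon)\,\log\min\{\mathsf A,1/\varepsilon\},\tag{1}$$

*such that the following holds for control. For every $k\in[N]$ and every predictor $Q$ that depends on the state only through $\mathcal P_{k-1}$,*

$$E\big|E[\delta_Q(O)\mid\mathcal P_k(S),A]\big|>2\varepsilon.$$

The MDP is a counter driven by the arrival of information. At each stage, a hidden bit is announced by an alarm that is occasionally false. A false alarm raises the calibrated value for exactly one step. A random transition isolates these short pulses, and maximization over actions merges them into a signal that changes many times faster than the original. Maximization also amplifies the predictor's errors. Hypercontractivity of the random transition removes them before they accumulate.

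### 4.2 Round Complexity

The hard auditor checks calibration on the partitions from coarse to fine and reports the first failure.

**Theorem 4 (Lower bound for all procedures).** *Let $\gamma,\mathsf A,\varepsilon,N$ be as in Theorem 3, and let $n$ be any integer. Consider any randomized procedure that receives $n$ i.i.d. transitions and the auditor's replies. There exist a finite MDP with at most $\mathsf A$ actions, uniform and stationary data, and a deterministic memoryless auditor that rejects the procedure's first $N$ predictors with probability at least $0.9$.*

Let $N^\star_{\rm all}$ be the least number of rounds within which some procedure passes every auditor with probability at least $1/2$, in every control problem with at most $\mathsf A$ actions. The procedure may use any sample size that does not depend on the number of states. Define $N^\star_{\rm unif}$ in the same way for uniform and stationary data. Theorem 1 with $\hat Q=0$ and Theorem 4 give the following.

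**Corollary 5 (Optimal round complexity).** *For $\gamma\ge1/2$, $\mathsf A\ge2$, and $\varepsilon\le H^{-c_0}$,*

$$\log N^\star_{\rm unif}\asymp H\log\tfrac1\varepsilon\,\log\min\{\mathsf A,\tfrac1\varepsilon\},$$

$$\log N^\star_{\rm unif}\le\log N^\star_{\rm all}\lesssim H\log\tfrac1\varepsilon\,\log\min\{\mathsf AH\log\tfrac1\varepsilon,\ \tfrac1\varepsilon\}.$$

With two actions and uniform, stationary data, the complexity is already $(1/\varepsilon)^{\Theta(H)}$. Once $\mathsf A\ge H\log(1/\varepsilon)$, giving up coverage entirely changes the exponent by only a constant factor. For $\mathsf A\ge1/\varepsilon$, both complexities are $\exp\{\Theta(H\log^2(1/\varepsilon))\}$.

## 5 Conclusion

Any auditor of Bellman residuals can be satisfied, without structural or distributional assumptions. For control, we have determined the worst-case number of rounds up to a constant factor in the exponent. It is exponential in the horizon, so efficient methods must exploit structure in the auditor, as one-dimensional calibration does.

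Passing an audit is a calibration property, and turning it into a value-error bound needs further conditions. The lower bound concerns black-box audits and does not address procedures that can optimize over a known test class. We have not determined the optimal exponent for policy evaluation, or whether the factor $H\log(1/\varepsilon)$ multiplying $\mathsf A$ in Corollary 5 is necessary. No constants have been optimized.

## A Proof of Theorem 1

### A.1 Technical lemma

Fix a transition $o=(x,r,s')$. Unless stated otherwise, quantities are evaluated at $x$. An argument $(k)$ denotes the value at the end of round $k$. Put

$$g_k=f_0(k),\qquad u_i(k)=2^{-i}z_i(k),\qquad F_i=\sum_{k=1}^N|f_i(k)|.$$

Both $z_i(k)-z_i(k-1)$ and $f_{i+1}(k)$ are zero or have the sign of $f_i(k)$, and their sum is $f_i(k)$. Therefore

$$1\ge|f_0(k)|\ge|f_1(k)|\ge\cdots,\qquad F_i-F_{i+1}=2^im_i(N),\qquad|u_i(k)-u_i(k-1)|\le2^{-i}.\tag{S1}$$

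A buffer overflows only when it is full, so $f_{i+1}(k)u_i(k)=|f_{i+1}(k)|$.

**Lemma S1.** *For every buffer $i$, the following hold.*

*(a) If $|y_k|\le b$ for all $k$, then*
$$\sum_{k=1}^Ng_ky_k\le bF_i+2^i\Big(b+\sum_{k<N}|y_{k+1}-y_k|\Big).$$

*(b) For $1\le k_1\le k_2\le N$,*
$$\sum_{k=k_1}^{k_2}g_ku_i(k)\ge\sum_{k=k_1}^{k_2}|f_{i+1}(k)|-2^{i+1}\{2+m_i(k_2)\}.$$

*Proof.* Let $Z_i=\sum_{j<i}z_j$. Then $|Z_i|\le2^i$, $Z_i(0)=0$, and
$$g_k=f_i(k)+Z_i(k)-Z_i(k-1).$$
For (a), multiply by $y_k$ and sum the increments of $Z_i$ by parts. For (b), use the identity with $i+1$ in place of $i$ and multiply by $u_i(k)$. The overflow contributes $|f_{i+1}(k)|$. Summation by parts produces two boundary terms, each at most $2^{i+1}$ in absolute value, and an interior sum bounded by $2^{i+1}m_i(k_2)$. ∎

### A.2 Decomposition of the Bellman target

Set $\kappa=1-8(1-\beta)$. Then $\kappa\ge1/9$ and $\kappa\beta\ge1-9(1-\beta)=\gamma$. For any numbers $J_0,\dots,J_L$, with $J_{-1}=0$, telescoping gives

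$$\sum_{l=0}^Lw_l\{8(J_l-J_{l-1})-(1-\kappa)J_l\}=8\beta w_LJ_L.\tag{S2}$$

The target $Y_k=r+\gamma(\mathcal VQ_k)(s')$ lies in $[-H,H]$. If $|\tilde Q_k|>H$, then $g_k(Y_k-\tilde Q_k)\ge|Y_k-Q_k|$. Otherwise $g_k=h_k$ and $\tilde Q_k=Q_k$. In both cases,

$$h_k\,\delta_{Q_k}(o)\le g_k(Y_k-\tilde Q_k).$$

For $0\le l\le L+1$, define $Q_k^{(l)}=\mathrm{clip}_H\{\hat Q+\sum_{j<l}w_jd_j(k-1)\}$ on all of $\mathcal X$. Put

$$y_0(k)=\delta_{\hat Q}(o),\qquad y_l(k)=\gamma\big(\mathcal VQ_k^{(l)}-\mathcal VQ_k^{(l-1)}\big)(s')\quad(1\le l\le L+1).$$

Then $Y_k-\hat Q(x)=\sum_{l=0}^{L+1}y_l(k)$. Moreover $|y_0|\le\Delta\le\kappa w_0$, and $|y_l|\le\gamma w_{l-1}\le\kappa w_l$ for $l\ge1$.

Define the movement of band $l$ at the two ends of the transition by

$$W_l=\sum_{k=1}^N|d_l(k)-d_l(k-1)|(x),\qquad W_l'=\sum_{k=1}^N\big(\mathcal V|d_l(k)-d_l(k-1)|\big)(s').$$

The path length of $y_l$ is at most $2\sum_{j<l}w_jW_j'$. Write

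$$\lambda_l=2^{i_l(N)},\qquad G_l=F_{i_l(N)},\qquad\Gamma_l=\sum_{k=1}^Ng_kd_l(k).$$

For $l\le L$, apply Lemma S1(a) to $y_l$ with buffer $i_l(N)$. The term $y_{L+1}$ contributes at most $Nw_L$. Finally, $\sum_kg_kd_l(k-1)\ge\Gamma_l-W_l$. Together these give

$$N\bar\delta(o)\le Nw_L+\sum_{l=0}^Lw_lW_l+\sum_{l=0}^L\Big[\kappa w_lG_l+\lambda_l\Big(w_l+2\sum_{j<l}w_jW_j'\Big)-w_l\Gamma_l\Big].\tag{S3}$$

### A.3 The adaptive rule

Put $n_l=K^{l+1}$ and $J_l=G_l+\lambda_ln_l$. Let $I=1+\log_2N$ be the number of buffers, so that $K\ge81A_\star I$.

*Movement.* The index $i_l(k)$ is nondecreasing in $k$, and hence splits time into at most $I$ intervals. The band moves by at most $n_l$ within an interval and by at most 2 between intervals. Thus its total movement is at most $2In_l$ at every point of $\mathcal X$. It follows that $W_l\le2In_l$ and $W_l'\le2A_\star In_l$. Since

$$\sum_{j<l}w_jn_j\le\frac{w_ln_l}{\beta K-1}\le\frac{2w_ln_l}K,$$

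we obtain

$$w_l+2\sum_{j<l}w_jW_j'\le\frac{1+8A_\star I}{K}\,w_ln_l\le\kappa w_ln_l,\qquad\sum_{l=0}^Lw_lW_l\le4Iw_Ln_L\le Nw_L.\tag{S4}$$

*Gain.* Let $i^*=i_l(N)$. Apply Lemma S1(b) on each interval of constant index. Every index used is at most $i^*$, and its movement at the end of its interval is at most $n_l$. By (S1) and $n_l\ge8$,

$$\Gamma_l\ge F_{i^*+1}-\sum_{i\le i^*}2^{i+1}(2+n_l)\ge G_l-\lambda_ln_l-4\lambda_l(2+n_l)\ge J_l-7\lambda_ln_l.$$

*Comparison of adjacent bands.* Let $\phi_l(i)=F_i+2^in_l$. By (S1),
$$\phi_l(i+1)-\phi_l(i)=2^i\{n_l-m_i(N)\},$$
which is negative for $i<i_l(N)$. In particular, $J_L\le\phi_L(0)\le2N$. For $l\ge1$ we have $i_l(N)\le i_{l-1}(N)$, so

$$J_{l-1}\le\phi_{l-1}(i_l(N))=J_l-\lambda_l(n_l-n_{l-1}).$$

Hence $7\lambda_ln_l\le8(J_l-J_{l-1})$. This also holds for $l=0$, with $J_{-1}=0$. Therefore $\Gamma_l\ge J_l-8(J_l-J_{l-1})$.

Substituting this and (S4) into (S3), and applying (S2), yields

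$$N\bar\delta(o)\le2Nw_L+8\beta w_LJ_L\le18Nw_L.$$

The choice of $L$ gives $w_L\le9\varepsilon/400$, which proves (i).

### A.4 The fixed rule

Here $\lambda_l=K^{L-l}$ and $W_l=m_{i_l}(N)$. With $G_{-1}=0$, (S1) and Lemma S1(b) give

$$\lambda_lW_l=F_{i_l}-F_{i_l+1}\le G_l-G_{l-1},\qquad\Gamma_l\ge G_l-3\lambda_lW_l-4\lambda_l.$$

Also $W_l\le\lambda_lW_l$ and $\sum_{l>j}\lambda_l\le2\lambda_j/K$. Since $\beta\ge1/2$, we have $5\sum_lw_l\lambda_l\le10w_0K^L\le10Nw_L$. Inequality (S3) becomes

$$N\bar\delta(o)\le11Nw_L+\sum_{l=0}^Lw_l\Big\{4\lambda_lW_l+\frac4K\lambda_lW_l'-(1-\kappa)G_l\Big\}.\tag{S5}$$

For (ii), the last inequality of (S1) gives $\lambda_lW_l'\le N$, and $\sum_lw_l\le81H\Delta$. Apply (S2) to $G_l$ and use $G_L\le N$. This gives
$$\bar\delta(o)\le19w_L+324H\Delta/K\le\varepsilon.$$

For (iii), C1 gives $EW_l'\le C\,EW_l\le K\,EW_l$. Take expectations in (S5) and apply (S2) to $EG_l$. This gives $E\bar\delta(O)\le19w_L\le\varepsilon$.

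In every case, the average over $k$ of $E[h_k(X)\delta_{Q_k}(O)]$ is at most $\varepsilon$, so some predictor passes. Taking the least admissible $K$ in $\log N=2L\log K$ gives the stated bound. ∎

## B Proof of Corollary 2

(a) In round $k$, let $c_k$ maximize the batch average of $c(X,Q_k(X))\delta_{Q_k}(O)$, and reply with $h_k=c_k(\cdot,Q_k(\cdot))$. Output the predictor whose maximal batch average is smallest.

Since $|\delta_{Q_k}|\le2H$, Hoeffding's inequality and a union bound show that, with probability at least $1-\eta$, all batch averages are within
$$t=2H\sqrt{2\log(2N|\mathcal C|/\eta)/n}$$
of their means. By Theorem 1, some round then has maximal batch average at most $\varepsilon+t$. Every population average for the output is therefore at most $\varepsilon+2t$. Symmetry of $\mathcal C$ gives the absolute value.

(b) Run exponential weights over $\mathcal C$ with gains $c(X_t,Q^t(X_t))\delta_{Q^t}(O_t)$, and let $p_t$ be its distribution in period $t$. Run Algorithm 1 against the auditor $Q\mapsto\sum_cp_t(c)\,c(\cdot,Q(\cdot))$, and draw $Q^t$ uniformly from the $N$ iterates.

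Theorem 1 holds for every transition, so the $p_t$-averaged gain has conditional mean at most $\varepsilon$. Azuma's inequality bounds the sum of these gains by $\varepsilon T+O(H\sqrt{T\log(1/\eta)})$. The regret of exponential weights adds $O(H\sqrt{T\log|\mathcal C|})$. ∎

## C Proof of Theorem 3

Auxiliary symbols in this appendix are local to it.

### C.1 Parameters

Put $u=(2\varepsilon)^{-1/52}$ and $p=(1-\gamma)/3$. Take $c_0$ large enough that $u\ge H^{28}$, recalling that $H\ge2$. Make the following choices.

- The number of actions $A_0$ is the largest power of two not exceeding $\min\{\mathsf A,u\}$.
- The depth $d$ is the least integer for which $K:=A_0^d\ge u$. Thus $K\le u^2$.
- The integer $J$ is the least power of two that is at least $16/p^3$. Thus $J\le864H^3\le\sqrt K/2$.
- Set $M=K/J-1$, an integer satisfying $M\ge\sqrt K$.
- Set $m=\lceil\log u/\{4d\log(1/\gamma)\}\rceil$ and $N=M^m$.

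Since $\log(1/\gamma)\le2/H$,

$$\log N\ge\frac{md}2\log A_0\ge\frac H{16}\log u\,\log A_0,$$

which gives (1). We also have $m\le1+H\log u\le u$ and $\Lambda:=2+m(d+2)\le u^2$.

Define amplitudes by $\alpha_0=1$ and $\alpha_{l+1}=\gamma^{d+2}\{(1+p)^{-1}-2p\}\alpha_l$. The factor in braces is at least $1-3p=\gamma$. Hence

$$\alpha_m\ge\gamma^{4dm}\ge u^{-1}2^{-4d}\ge u^{-9},\qquad\text{and so}\qquad\gamma p\,\alpha_m>2u^{-10}.\tag{S6}$$

Define $q$ by $1-(1-q)^J=p$. Then $q\le2p/J\le p^4/8$. Let $\mu$ be the following law of a *signal* $\sigma$, an *alarm* $\tau$, and a *flag* $\zeta$:

| $(\sigma,\tau,\zeta)$ | $(1,1,0)$ | $(0,1,1)$ | $(0,1,0)$ | $(0,0,0)$ |
|---|---|---|---|---|
| Probability | $p$ | $q$ | $p^2-q$ | $1-p-p^2$ |

A flag marks a false alarm, and $E[\sigma\mid\tau]=\tau/(1+p)$.

**Lemma S2 (Hypercontractivity).** *Let $(\sigma_j,\tau_j,\zeta_j)_j$ be finitely many independent draws from $\mu$. For every function $f$ of $(\sigma_j,\tau_j)_j$,*
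$$E\big[E\{f\mid(\zeta_j)_j\}^4\big]\le(Ef^2)^2.$$

*Proof.* First consider one draw. Let $f$ have mean $a$ and variance $v^2$, and put $Z=E[f\mid\zeta]-a$. When $\zeta=1$, we have $Z=f(0,1)-a$. This is at most $v/p$ in absolute value, because $(\sigma,\tau)=(0,1)$ has probability $p^2$. Since $EZ=0$ and $q\le1/2$, it follows that $|Z|\le v/p$ always and that $EZ^2\le2qv^2/p^2$. Using $4aZ^3\le2a^2Z^2+2Z^4$,

$$E(a+Z)^4\le a^4+8a^2EZ^2+3EZ^4\le a^4+\frac{16q}{p^2}a^2v^2+\frac{6q}{p^4}v^4\le(a^2+v^2)^2.$$

For several draws, conditional expectation is the tensor power of this Markov operator. A tensor product of Markov operators that are contractions from $L^2$ to $L^4$ is again such a contraction. This is the standard tensorization by Minkowski's integral inequality (Bonami, 1970). ∎

### C.2 The MDP and the partitions

The state space consists of $\Lambda$ layers, each with a probability distribution. Rewards are zero and actions have no effect unless stated otherwise. Among the layers are *signal layers* $\mathsf S_0,\dots,\mathsf S_m$. A state of $\mathsf S_l$ determines a *schedule* $(\sigma_j)_{j\in[M]^l}$, whose entries are independent Bernoulli$(p)$ variables under the distribution of that layer.

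**Bottom layer $\mathsf S_0$.** The state is one bit $\sigma_\emptyset$, which is also the reward. The next state is a fresh draw from the top layer $\mathsf T$.

For each $l=0,\dots,m-1$, there are $d+2$ further layers.

**Alarm layer $\mathsf R_l$.** The state consists of a uniform *type* $i\in[M+1]$ and independent pairs $(\sigma_j,\tau_j)_{j\in[M]^l}$ drawn from $\mu$. The next state is drawn from $\mathsf S_l$ conditionally on having schedule $(\sigma_j)_j$.

**Flag layer $\mathsf F_l$.** The state consists of a uniform type and independent flags $(\zeta_j)_{j\in[M]^l}$. The next state lies in $\mathsf R_l$ and has the same type. Its pairs are drawn independently from $\mu(\cdot\mid\zeta_j)$. States of type $M+1$ give reward $\gamma^2p\,\alpha_l$.

**Choice layers.** Take a complete $A_0$-ary tree of depth $d$, and assign each type to $J$ of its $K$ leaves. There is one layer for each height $1,\dots,d$. Its state consists of a uniform node at that height, together with independent $\mathsf F_l$-states of the assigned types at the leaves below the node. An action moves to a child and retains the leaves below that child. At height one, it moves to the $\mathsf F_l$-state at the chosen leaf.

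The root layer is $\mathsf S_{l+1}$. For $j\in[M]^l$ and $i\in[M]$, its schedule entry $\sigma_{(j,i)}$ is the maximum of $\zeta_j$ over the $J$ leaves of type $i$. These entries are independent Bernoulli$(p)$ variables by the definition of $q$.

**Top layer $\mathsf T$.** The state is a family $(\sigma_j)_{j\in[M]^m}$ of independent Bernoulli$(p)$ bits. The next state is drawn from $\mathsf S_m$ conditionally on having this schedule.

Under uniform actions, the distribution of each layer is carried to that of the next, and the layers form a cycle. Giving each layer mass $1/\Lambda$ therefore defines uniform and stationary data.

Identify $[N]$ with $[M]^m$ in lexicographic order, and write $k|l$ for the prefix of $k$ of length $l$. The partition $\mathcal P_0$ reveals the layer, the type in each $\mathsf R_l$, and the entire state in every layer other than $\mathsf T$ and the $\mathsf R_l$. For $k\ge1$, the partition $\mathcal P_k$ also reveals:

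- in $\mathsf T$, the bits $\sigma_j$ with $j\le k$;
- at a state of type $i$ in $\mathsf R_l$, the alarms $\tau_j$ with $(j,i)\le k|(l+1)$ and the signals $\sigma_j$ with $(j,i)<k|(l+1)$.

All comparisons are lexicographic, so the partitions become finer as $k$ increases.

### C.3 Exactly calibrated values

We prove a slightly stronger statement, which Appendix D needs. Append to the state a uniform variable $U\in[0,1]$ that is redrawn independently at each transition. Allow $Q$ to be any function of $(\mathcal P_{k-1}(S),U,A)$ bounded by $H$. We show that

$$E\big|E[\delta_Q(O)\mid\mathcal P_k(S),U,A]\big|>2\varepsilon.\tag{S7}$$

Write $V=\max_aQ$, and let $\Pi$ denote conditional expectation given $(\mathcal P_k(S),A)$. A prime denotes evaluation at the next state. The inner expectation in (S7) equals $\Pi(R+\gamma V')-Q$.

Define reference functions layer by layer. On $\mathsf S_0$, put $\bar q=\bar v=\sigma_\emptyset+\gamma E[V\mid\mathsf T]$. Proceeding against the direction of the transitions, up to and including $\mathsf T$, put

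$$\bar q=\Pi(R+\gamma\bar v'),\qquad\bar v=\max_a\bar q.$$

These functions are bounded by $H$. We claim that, for some constants $\theta_l$,

$$\bar v=\theta_l+\alpha_l\,\sigma_{k|l}\quad\text{on }\mathsf S_l.\tag{S8}$$

This holds for $l=0$. Assume it for $l$, and write $k|(l+1)=(j,i_0)$. At a state of type $i$ in $\mathsf R_l$, we have $\bar v=\gamma\theta_l+\gamma\alpha_l\psi$, where

$$\psi=\begin{cases}\sigma_j,&i<i_0,\\ \tau_j/(1+p),&i=i_0,\\ p,&i>i_0.\end{cases}$$

On $\mathsf F_l$ it follows that $\bar v=\gamma^2\theta_l+\gamma^2\alpha_l\chi$, where $\chi=E[\psi\mid\zeta_j]+p\mathbf 1\{i=M+1\}$. There are four cases.

- If $i=M+1$, then $\chi=2p$.
- If $i=i_0$ and $\zeta_j=1$, then $\chi=1/(1+p)>2p$.
- If $i\le M$, $i\ne i_0$, and $\zeta_j=1$, then $\chi\in\{0,p\}$.
- If $i\le M$ and $\zeta_j=0$, then $\chi\le p/(1-q)\le2p$, because $\psi$ is nonnegative with mean $p$.

At the root, $\bar v$ is $\gamma^d$ times its maximum over the leaves. The maximum of $\chi$ over the leaves is $2p+\{(1+p)^{-1}-2p\}\sigma_{(j,i_0)}$. This proves (S8) for $l+1$.

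In particular, $\bar q=\gamma\theta_m+\gamma\alpha_m\sigma_k$ on $\mathsf T$. On that layer $Q$ is independent of $\sigma_k$, because $\mathcal P_{k-1}$ does not reveal this bit. By (S6),

$$E\big[|Q-\bar q|\bigm|\mathsf T\big]\ge\gamma p\,\alpha_m>2u^{-10}.\tag{S9}$$

### C.4 Propagation of errors

Suppose that (S7) fails. Then, conditionally on each layer,

$$E|Q-\Pi(R+\gamma V')|\le\eta:=2\Lambda\varepsilon\le u^{-50}.$$

Put $e=V-\bar v$, so $|e|\le2H$. On a given layer, define $\mathrm{tail}_t(f)=E(|f|-t)_+$. On every layer other than $\mathsf S_0$, the identity $Q-\bar q=Q-\Pi(R+\gamma V')+\gamma\Pi e'$ and Jensen's inequality give

$$\mathrm{tail}_t(Q-\bar q)\le\eta+\mathrm{tail}_t(\Pi e')\le\eta+\mathrm{tail}_t(e').\tag{S10}$$

The last term is the tail of $e$ on the next layer. Bounding a maximum over actions by a sum gives, on every layer,

$$\mathrm{tail}_t(e)\le A_0\,\mathrm{tail}_t(Q-\bar q).\tag{S11}$$

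Let $t_0=u^{-11}$. We prove by induction that

$$\mathrm{tail}_{lt_0}(e)\le3K^2\eta\quad\text{on }\mathsf S_l.\tag{S12}$$

On $\mathsf S_0$ we have $\bar q=\Pi(R+\gamma V')$, so the left side is at most $A_0\eta$.

Assume (S12) for $l$. By (S10) and (S11), the function $f=(|e|-lt_0)_+$ has mean at most $4K^3\eta$ on $\mathsf R_l$. There are at most $K$ equally likely types, and $f\le2H$. Hence, conditionally on each type, $Ef^2\le8HK^4\eta$.

On $\mathsf F_l$ we have $|\Pi e'|\le lt_0+\Pi f'$. Average $f$ over $U$, which does not increase its second moment, and apply Lemma S2 to each type. Since $(v-t_0)_+\le v^4/t_0^3$ for $v\ge0$,

$$\mathrm{tail}_{(l+1)t_0}(\Pi e')\le t_0^{-3}E(\Pi f')^4\le64H^2K^8t_0^{-3}\eta^2\le u^{1+16+33}\eta^2\le\eta.$$

The first inequality of (S10), together with (S11), now gives $\mathrm{tail}_{(l+1)t_0}(e)\le2A_0\eta$ on $\mathsf F_l$. Applying (S10) and (S11) through the $d$ choice layers bounds the tail at the root by

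$$2A_0K\eta+(A_0+\dots+A_0^d)\eta\le2K^2\eta+2K\eta\le3K^2\eta.$$

This proves (S12). One more application of (S10) yields

$$E\big[|Q-\bar q|\bigm|\mathsf T\big]\le mt_0+4K^2\eta\le2u^{-10},$$

contradicting (S9). Thus (S7) holds. Theorem 3 is the case in which $Q$ does not depend on $U$. ∎

## D Proof of Theorem 4

**Hidden labels.** Let $\mathcal Z$ be the finite state space of Theorem 3. For large $D$, draw labels $\varphi(1),\dots,\varphi(D)$ independently and uniformly from $\mathcal Z$. With probability tending to one, $\varphi$ is onto.

On that event, define an MDP on $[D]$ as follows. State $s$ has the reward and latent transition law of $\varphi(s)$, and the next state is uniform among the states with the sampled label. Lift the data distribution in the same way. It remains uniform and stationary.

**The auditor.** Given $Q$, round it to a function $\bar Q$ on a fixed finite grid in $[-H,H]$, with $|Q-\bar Q|\le\varepsilon/4$. Define

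$$\mathrm{Cal}_k(Q)=E\big|E[\delta_Q(O)\mid\mathcal P_k(\varphi(S)),\,\bar Q(S,\cdot),\,A]\big|.$$

The auditor finds the least $k\in[N]$ with $\mathrm{Cal}_k(Q)>\varepsilon$ and returns the sign of the inner expectation. This test rejects $Q$. If there is no such $k$, it returns zero.

**Predictors that do not resolve the labels.** Let $\omega(\cdot\mid z)$ be the law of $\bar Q(S,\cdot)$ given $\varphi(S)=z$. Replacing $\delta_Q$ by $\delta_{\bar Q}$ changes $\mathrm{Cal}_k$ by at most $\varepsilon/2$. The resulting quantity $\Phi_k(\omega)$ is a finite sum of absolute values of polynomials in $\omega$, whose coefficients do not depend on $D$.

Suppose that $\omega(\cdot\mid z)$ depends only on $\mathcal P_{k-1}(z)$. Then it is the law of a predictor built from $\mathcal P_{k-1}(z)$ and $U$, as in Appendix C.3. For that predictor, $\Pi(R+\gamma V')-\bar Q$ is determined by the cell of $\mathcal P_k$, the predicted values, and the action. Hence (S7) gives $\Phi_k(\omega)>2\varepsilon$.

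By uniform continuity, there is $\iota>0$, independent of $D$, such that $\mathrm{Cal}_k(Q)>\varepsilon$ whenever $\omega$ is entrywise within $\iota$ of such a kernel. Call these predictors *$k$-blind*.

**Counting.** Fix the procedure's internal randomness. Let $\mathcal Q_k$ be the set of predictors that it could submit in round $k$ when:

- the dataset is any list of $n$ transitions with rewards from the construction; and
- for each $j<k$, the $j$th reply is any $\{-1,0,1\}$-valued function of $(\mathcal P_j(\varphi(s)),\bar Q_j(s,\cdot),a)$.

This set is determined by the coarse labels $\mathcal P_{k-1}\circ\varphi$, and it has $O(D^{2n})$ elements. Here and below, constants may depend on everything except $D$.

Except with probability $e^{-\Omega(D)}$, each coarse label occurs $\Omega(D)$ times. Given the coarse labels, the labels $\varphi(s)$ are independent and uniform within their cells. Fix an element of $\mathcal Q_k$, and apply Hoeffding's inequality to the number of states with each label and each rounded value vector. With probability $1-e^{-\Omega(D)}$, every $\omega(\cdot\mid z)$ is within $\iota$ of the empirical law of $\bar Q(s,\cdot)$ over states with coarse label $\mathcal P_{k-1}(z)$. A union bound shows that, with probability tending to one, every element of $\mathcal Q_k$ is $k$-blind for every $k\in[N]$.

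On this event, argue by induction. The first predictor belongs to $\mathcal Q_1$. If $Q_k\in\mathcal Q_k$, then $\mathrm{Cal}_k(Q_k)>\varepsilon$, so the auditor rejects it using a partition of index at most $k$. The reply has the permitted form, and hence $Q_{k+1}\in\mathcal Q_{k+1}$ when $k<N$. All $N$ predictors are therefore rejected.

Take $D$ large and average over $\varphi$ and the procedure's randomness. This gives a fixed onto labeling for which the rejection probability is at least $0.9$. ∎
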